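\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\EE}{\mathbb E}
\newcommand{\II}{\mathbb I}
\newcommand{\HH}{\mathbb H}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cU}{\mathcal U}
\newcommand{\cK}{\mathcal K}

\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\title{\Large\bf Exact minimax regret and sharp adaptation in nonparametric empirical Bayes estimation on the half-line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the minimax regret of nonparametric empirical Bayes estimation, with its exact constant, for exponential families on the positive half-line whose carrier behaves like $x^{\alpha-1}$ at the origin and varies at most polynomially. The exponential, gamma, Rayleigh, Weibull and beta families are covered. Over all priors on $(0,b]$, the minimax regret with $N$ past observations is asymptotic to $b^2\ln^2N/(2\pi^2\alpha N)$. For priors on an arbitrary compact set the constant is given by a capacity of that set, and for an interval by an elliptic integral. A single estimator, built from a Laguerre series with several data-driven scales, attains the constant for all these sets at once. We also find the exact regret for unbounded priors with tails of exponential type. No smoothness of the prior is assumed.\\

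{\bf AMS Subject Classification: 62C12, 62C20, 62G05, 62G20}
\end{abstract}

\section{Introduction}

In the empirical Bayes (EB) problem of Robbins~(1956), the pairs $(X_i,\theta_i)$, $i\le N+1$, are independent, $\theta_i$ has an unknown prior $G$, and $X_i$ has a known conditional density $q(x\mid\theta_i)$. Only the $X_i$ are seen, and $\theta_{N+1}$ is to be estimated under squared loss. This paper concerns the families
\begin{equation}\label{model}
q(x\mid\theta)=c(\theta)h(x)e^{-\theta x},\qquad x>0,\ \theta>0 .
\end{equation}
Put $\mu(d\theta)=c(\theta)G(d\theta)$ and $f(x)=\int e^{-\theta x}\mu(d\theta)$. The marginal density is $p=hf$, and the Bayes rule at $X_{N+1}=y$ is $t(y)=-f'(y)/f(y)$. The risk of a rule $\widehat t$ built from $X_1,\dots,X_N$ exceeds the Bayes risk by its regret. The regret and its minimax value over a class $\mathcal G$ of priors are
\begin{equation}\label{regret}
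R_N(\widehat t,G)=\EE\int_0^\infty\big(\widehat t(y)-t(y)\big)^2p(y)\,dy,\qquad
\mathcal R_N(\mathcal G)=\inf_{\widehat t}\sup_{G\in\mathcal G}R_N(\widehat t,G).
\end{equation}

Two lines of work address the size of $\mathcal R_N$. The first treats general exponential families. Singh~(1979) obtained rates arbitrarily close to $N^{-1}$ with kernel estimators. Li, Gupta and Liese~(2005) came within logarithmic factors of $N^{-1}$ and gave a lower bound of order $N^{-1}$. The second line finds the exact order in two particular models. For compactly supported priors the order is $N^{-1}(\ln N/\ln\ln N)^2$ for Poisson means (Polyanskiy and Wu~(2021)). It is the same for normal means, where the lower bound is in that paper and the upper bound is due to Chen and Wu~(2026), improving on Jiang and Zhang~(2009). For chi-square mixtures, which are of the form \eqref{model}, Ignatiadis and Sen~(2025) and Zhang~(2026) prove nearly parametric Hellinger rates for estimating $p$. We know of no published result that gives even the order of $\mathcal R_N$ for the families \eqref{model}.

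Laguerre series were applied to EB estimation on the half-line by Benhaddou and Connell~(2021), who extended the linear method of Robbins~(1983) and the wavelet method of Benhaddou and Pensky~(2013). Their exponential, Rayleigh, Weibull and beta examples all reduce to \eqref{model}. They state polynomial rates at a fixed point $y$ and leave a data-driven choice of the truncation level open. They also observe that the basis must be adjusted at the origin to keep the variance finite.

In the present work we show that the origin in fact decides the problem. If $h(x)\sim x^{\alpha-1}$ as $x\to0$, then, to first order, the minimax regret comes from values of $y$ near zero and depends on $h$ only through $\alpha$. Writing $\mathcal P(\Theta)$ for the class of all priors on $\Theta$, we prove
\[
\mathcal R_N\big(\mathcal P((0,b])\big)\sim\frac{b^2}{2\pi^2\alpha}\,\frac{\ln^2N}{N},\qquad
\mathcal R_N\big(\mathcal P([a,b])\big)\sim\frac{(2b-a)^2}{32\,\alpha\,{\bf K}^2\big(\frac{a}{2b-a}\big)}\,\frac{\ln^2N}{N},
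\]
where ${\bf K}(k)=\int_0^1[(1-v^2)(1-k^2v^2)]^{-1/2}dv$. There is a corresponding formula for every compact $\Theta$, and one estimator attains all these constants without knowing $\Theta$. Unbounded priors are treated as well.

The proof has three ingredients. First, a series estimator with exponents $\lambda_1,\dots,\lambda_M$ has integrated variance asymptotic to $2(\sum\lambda_j)^2/(\alpha N)$. Second, the least value of $\sum\lambda_j$ compatible with a negligible bias solves an equilibrium problem, whose extremal points also support the least favorable priors. Third, if every exponent is doubled, positivity of the prior bounds the bias by a linear functional of $p$. That functional can be estimated, which makes sharp adaptation possible.

Several ideas are borrowed. Chen and Wu~(2026) control regret through the differentiation operator on an approximating space. The role of $\sum\lambda_j$ in derivative bounds goes back to Newman~(1976). Limits of spans of monomials in unweighted $L^2$ were studied by Agler and McCarthy~(2022), and Lemma~\ref{lem:var} is a weighted Hilbert--Schmidt statement of the same kind. The extremal points are of Fekete type, as in classical rational approximation (Saff and Totik~(1997)). The lower bound uses the van Trees inequality (Gill and Levit~(1995)).

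\subsection{Layout of the paper}

Section 2 constructs the estimator and gives examples. Section 3 evaluates its bias and variance, states the matching lower bound and the main theorems, and compares them with earlier results. All proofs are in the appendix.

\subsection{Notation}

Throughout, $L=\ln N$, $e_\lambda(x)=e^{-\lambda x}$ and $D=-d/dx$. Let $dm=x^{\alpha-1}dx$ and $\HH=L^2((0,\infty),m)$, with norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. The norm of $L^2((0,\infty),dx)$ is $\|\cdot\|_2$, and $\|\cdot\|_{HS}$ is the Hilbert--Schmidt norm on $\HH$. For a list $\Lambda=(\lambda_1,\dots,\lambda_M)$ of positive numbers, with repetitions allowed, put
\[
T(\Lambda)=2\sum_{j}\lambda_j,\qquad \Pi_\Lambda(z)=\prod_j\frac{z-\lambda_j}{z+\lambda_j}.
\]
The letter $C$ denotes constants that may change from line to line. Inequalities involving $N$ or $M$ are asserted for all sufficiently large values.

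\section{Estimation Algorithm}

The following conditions are in force throughout.

\medskip\noindent{\bf Assumption A.1.} The function $h$ is positive and continuous on $(0,\infty)$, and for some $\alpha>0$ the ratio $w(x)=h(x)/x^{\alpha-1}$ tends to $1$ as $x\to0$.

\medskip\noindent{\bf Assumption A.2.} There is an integer $d\ge1$ such that $h(z)\le Ch(x)\max(z/x,x/z)^d$ for all $x,z>0$.

\medskip
Consequently $w(x)^{\pm1}\le C(1+x)^C$, and $c(\theta)$ is increasing with $c(\theta)\le C(1+\theta)^\alpha$.

The estimator has two inputs: a number $\eps\in(0,1/4]$, and a crude upper bound $B=B_N$ for $\theta$, with $1\le B\le L^C$. Both are chosen in Section~\ref{sec:main}. Split the sample into parts $I_1,I_2$ of size $n=\lfloor N/L\rfloor$ and a part $I_3$ of size $N-2n$. From $I_1$ compute
\[
Z=\max\Big(L/B,\ \max_{i\in I_1}X_i\Big),\qquad
\widehat\zeta=\frac{1+\#\{i\in I_1:X_i\le1/B\}}{n}.
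\]

\subsection{Estimation of multi-scale Laguerre coefficients}

Let $V_\Lambda$ be the span of the functions $x^ie^{-\lambda x}$, where $\lambda\in\Lambda$ and $i\ge0$ is less than the multiplicity of $\lambda$. Let $\varphi_1,\dots,\varphi_M$ be an orthonormal basis of $V_\Lambda$ in $\HH$. The projection $P_\Lambda$ onto $V_\Lambda$ has kernel $K_\Lambda(x,z)=\sum_l\varphi_l(x)\varphi_l(z)$. If all $\lambda_j$ equal $1/2$, the functions $x^{(\alpha-1)/2}\varphi_l$ may be taken to be the generalized Laguerre functions with parameter $\alpha-1$.

For a real number $\sigma$, put $g(x)=e^{\sigma x}f(x)\II(x\le Z)$, so that $t=\sigma+Dg/g$ on $(0,Z)$. Define
\begin{equation}\label{ghat}
U_l(x)=\frac{\varphi_l(x)e^{\sigma x}\II(x\le Z)}{w(x)},\qquad
\widehat g=\sum_{l=1}^M\Big(\frac1{N-2n}\sum_{i\in I_3}U_l(X_i)\Big)\varphi_l .
\end{equation}
Given the observations in $I_1$ and $I_2$, the mean of $\widehat g$ is $P_\Lambda g$. For $y\le1/B$, the estimator $\widehat t(y)$ is $\sigma+D\widehat g(y)/\widehat g(y)$, clipped to $[0,B]$. Here and below, a ratio with zero denominator is set to zero.

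\subsection{Selection of the scales}

Call $(\sigma,\Lambda)$ a \emph{candidate} if $\sigma$ and the entries of $\Lambda$ are multiples of $1/N$, if
\[
-B\le\sigma\le L/(2Z)-\eps B,
\]
and if $\Lambda$ has at most $L/\eps$ entries, all in $[\eps B/2,2B]$. Let $\beta_\Lambda$ be the function with Laplace transform $\Pi_\Lambda^2(z)(z+1)^{-\alpha-2}$. A candidate is \emph{accepted} if
\begin{equation}\label{test}
\widehat\Delta(\sigma,\Lambda):=\frac1n\sum_{i\in I_2}\frac{\beta_\Lambda(X_i)e^{\sigma X_i}\II(X_i\le Z)}{h(X_i)}\le e^{\sqrt L}\big(\widehat\zeta/N\big)^{1/2}.
\end{equation}
Select an accepted candidate with the smallest $T(\Lambda)$, or any candidate if none is accepted. Form $\widehat\Lambda$ by listing each entry of the selected $\Lambda$ twice and adding $\lceil\eps L\rceil$ copies of $B$. Formula \eqref{ghat} is used with the selected $\sigma$ and with $\widehat\Lambda$.

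\subsection{Estimation away from the origin}

For $y>1/B$ a cruder rule suffices. Set $\widehat t(y)=0$ for $y>N$. For $1/B<y\le N$ put
\[
u=\sqrt y,\qquad A=d+6,\qquad \vartheta=\min(B,AL/y),\qquad \rho=4\sqrt{AL\vartheta}.
\]
Let $\cK$ be the kernel with $\int\cK(v)e^{-i\xi v}dv=1-F(\xi)$, where $F(\xi)=\exp\{-8AL/\cosh(\xi/\rho)\}$. The function $\Phi(v)=v^{2d}f(v^2)$, $v\in\mathbb R$, satisfies $t(y)=d/y-\Phi'(u)/(2u\Phi(u))$. For $j=0,1$ we estimate $\Phi^{(j)}(u)$ by
\[
\widehat\Phi_j=\frac1N\sum_{i=1}^N\Big[\cK^{(j)}\big(u-\sqrt{X_i}\big)+\cK^{(j)}\big(u+\sqrt{X_i}\big)\Big]\frac{X_i^{d-1/2}}{2h(X_i)},
\]
whose mean is $(\cK^{(j)}*\Phi)(u)$. Then $\widehat t(y)$ is $d/y-\widehat\Phi_1/(2u\widehat\Phi_0)$, clipped to $[0,2\vartheta]$.

\subsection{Examples}

A one-to-one transformation of the observations does not change the minimax regret.

\begin{example}
The gamma family with known shape $\alpha$ and rate $\theta$ has $h(x)=x^{\alpha-1}$. This includes the estimation of normal precisions from sample variances with $2\alpha$ degrees of freedom.
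\end{example}

\begin{example}
The exponential family has $h=1$ and $\alpha=1$. The Rayleigh density $\theta xe^{-\theta x^2/2}$ and the Weibull density $s\theta x^{s-1}e^{-\theta x^s}$ reduce to it through $X^2/2$ and $X^s$.
\end{example}

\begin{example}
If $X$ has the $Beta(\alpha,\theta)$ distribution with known $\alpha$, then $-\ln(1-X)$ has density \eqref{model} with $h(x)=(1-e^{-x})^{\alpha-1}$. Both assumptions hold.
\end{example}

\section{Minimax regret and adaptivity}

\subsection{Asymptotic evaluation of the bias term}

\begin{lemma}\label{lem:bias}
Fix $\delta\in(0,1)$. Let $B\ge1$, and let $\lambda$ and the $M$ entries of $\Lambda$ lie in $[\delta B,B/\delta]$. Then
\[
\|e_\lambda-P_\Lambda e_\lambda\|+\|D(e_\lambda-P_\Lambda e_\lambda)\|\le(BM)^C\,|\Pi_\Lambda(\lambda)| .
\]
\end{lemma}

Making $|\Pi_\Lambda|$ small is a problem about the Green function of the right half-plane, which on the positive axis is $\ell(\lambda,\lambda')=\ln\{(\lambda+\lambda')/|\lambda-\lambda'|\}$. For a measure $\nu$ on a bounded subset of $(0,\infty)$, write
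\[
\cU^\nu(\lambda)=\int\ell(\lambda,\lambda')\,\nu(d\lambda'),\qquad
T(\nu)=2\int\lambda\,\nu(d\lambda)=\lim_{x\to\infty}x\,\cU^\nu(x).
\]
The energy of $\nu$ is $\int\cU^\nu d\nu$. We use two classical facts (Landkof~(1972); Saff and Totik~(1997), Section II.5).

\begin{itemize}
\item[(P1)] Let $E\subset(0,\infty)$ be compact and let $\psi$ be continuous on $E$. The functional $\mathcal I(\nu)=\int\cU^\nu d\nu-2\int\psi\,d\nu$ has a unique minimizer $\nu_{E,\psi}$ among finite nonnegative measures on $E$. It has finite energy. Its potential is at most $\psi$ on its support, and at least $\psi$ on $E$ outside a set of zero logarithmic capacity.
\item[(P2)] (Domination principle.) Let $\nu_1$ have compact support in $(0,\infty)$ and finite energy. If $\cU^{\nu_1}\le\cU^{\nu_2}$ on the support of $\nu_1$ outside a set of zero capacity, then the inequality holds everywhere, and hence $T(\nu_1)\le T(\nu_2)$.
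\end{itemize}

The capacity that governs the regret is
\[
\kappa(E)=T(\nu_{E,1}).
\]
It is positive exactly when $E$ has positive logarithmic capacity. For $E=[l,r]$, the potential of $\nu_{E,1}$ is the bounded harmonic function on the slit half-plane that equals $1$ on $E$ and $0$ on the imaginary axis. This function is $\kappa(E)\,{\rm Re}\int_z^\infty[(v^2-l^2)(v^2-r^2)]^{-1/2}dv$. Setting $z=r$ gives
\begin{equation}\label{ell}
\kappa([l,r])=r/{\bf K}(l/r),\qquad\text{which tends to }2r/\pi\text{ as }l\to0 .
\end{equation}

\begin{lemma}\label{lem:fek}
Let $E$ and $\psi$ be as in {\rm(P1)}. For every $s>0$ there is a finite set $\Lambda_s\subset E$ such that
\begin{equation}\label{fek}
|\Pi_{\Lambda_s}(\lambda)|\le e^{-s\psi(\lambda)}\quad(\lambda\in E),\qquad
|\Pi_{\Lambda_s\setminus\{\lambda\}}(\lambda)|\ge e^{-s\psi(\lambda)}\quad(\lambda\in\Lambda_s).
\end{equation}
As $s\to\infty$, $\#\Lambda_s/s\to\nu_{E,\psi}(E)$ and $T(\Lambda_s)/s\to T(\nu_{E,\psi})$.
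\end{lemma}

The first inequality in \eqref{fek} serves the upper bound, and the second serves the lower bound.

\subsection{Asymptotic evaluation of the variance term}

\begin{lemma}\label{lem:var}
Fix $\delta\in(0,1)$. Consider any sequence of lists $\Lambda$ with $M\to\infty$ entries in $[\delta B,B/\delta]$, where $B$ may vary, and let $T=T(\Lambda)$. Let $\omega_M$ be uniformly bounded measurable functions such that $\omega_M(x/T,z/T)\to1$ for all $x,z>0$. Then
\[
\iint\big(\partial_xK_\Lambda(x,z)\big)^2\omega_M(x,z)\,dm(x)\,dm(z)\sim\frac{T^2}{2\alpha}.
\]
\end{lemma}

In the next two lemmas, $\eps$ and the sequence $B$ are fixed. Constants and remainders depend only on them and on $h$.

\begin{lemma}\label{lem:bulk}
For every prior on $(0,B]$,
\[
\EE\int_{1/B}^\infty(\widehat t-t)^2p\,dy\le CB^2L^{3/2}(\ln L)^3/N .
\]
\end{lemma}

\subsection{Exact regret and minimax optimality}\label{sec:main}

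The first lemma of this section is an oracle inequality. The second is its counterpart from below.

\begin{lemma}\label{lem:up}
Let $G$ be a prior concentrated on $[a,B]$, where $a\ge0$. Let $-B/2\le\sigma_0\le a/2-2\eps B$, and let $\Lambda_0$ have at most $L/\eps$ entries, all in $[\eps B,2B]$. If
\begin{equation}\label{orc}
\int\Pi_{\Lambda_0}^2(\theta-\sigma_0)\,\mu(d\theta)\le e^{\sqrt L/2}\big(f(0)/N\big)^{1/2},
\end{equation}
then, uniformly in $G,a,\sigma_0$ and $\Lambda_0$,
\begin{equation}\label{orc2}
NR_N(\widehat t,G)\le\frac{\big(2T(\Lambda_0)+2\eps BL\big)^2}{2\alpha}+o(B^2L^2).
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:low}
Fix a prior $G_0$ with compact support in $(0,\infty)$, and let $a$ be the smallest point of its support. Fix $\sigma>a/2$ and $\delta\in(0,1)$, and let $1\le B\le L^C$. Let $\Lambda$ consist of $M\asymp L$ distinct points of $[\delta B,B/\delta]$, and suppose that
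\[
\eta_j:=N^{-1/2}e^{\sqrt L}\big/|\Pi_{\Lambda\setminus\{\lambda_j\}}(\lambda_j)|\le N^{-\delta}\quad\text{for all }j.
\]
Let $\mathcal G$ consist of the priors that put masses $\eta_j'\in[0,2\eta_j]$ at the points $\sigma+\lambda_j$ and distribute the remaining mass according to $G_0$. Then
\[
N\mathcal R_N(\mathcal G)\ge(1-o(1))\,T(\Lambda)^2/(2\alpha).
\]
\end{lemma}

We now choose the inputs. Let $\gamma\in(0,\infty]$, with $1/\infty=0$. For an integer $k\ge2$ take $\eps=k^{-2}$ and $B=kL^{1/\gamma}$. There are integers $N_2<N_3<\cdots$ such that, for these inputs and $N\ge N_k$, the remainder in \eqref{orc2} is at most $L^{2+2/\gamma}/k$. Let $\widehat t_\gamma$ be the estimator that uses the largest $k$ with $N_k\le N$. It depends only on $h$ and $\gamma$, and $k\to\infty$ with $N$.

\begin{theorem}\label{th:main}
Let $\Theta$ be a nonempty compact subset of $(0,\infty)$ with smallest point $a$, and put $\kappa=\kappa(\Theta-a/2)$. Alternatively, let $\Theta=(0,b]$ and $\kappa=2b/\pi$. Then
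\[
\lim_{N\to\infty}\frac{N}{\ln^2N}\,\mathcal R_N\big(\mathcal P(\Theta)\big)
=\lim_{N\to\infty}\frac{N}{\ln^2N}\sup_{G\in\mathcal P(\Theta)}R_N(\widehat t_\infty,G)=\frac{\kappa^2}{8\alpha}.
\]
The estimator $\widehat t_\infty$ is the same for all $\Theta$. For $\Theta=[a,b]$ one has $\kappa=(b-a/2)/{\bf K}\big(a/(2b-a)\big)$.
\end{theorem}

For unbounded priors, fix $a,b,\gamma\in(0,\infty)$ and $C_0>e^{(a/b)^\gamma}$, and let
\[
\mathcal T=\Big\{G:\ G([a,\infty))\ge\tfrac12,\quad\int e^{(\theta/b)^\gamma}G(d\theta)\le C_0\Big\}.
\]

\begin{theorem}\label{th:tail}
Put
\[
r_\gamma=\left(\frac{\Gamma((\gamma+1)/2)}{\sqrt\pi\,\Gamma(\gamma/2+1)}\right)^{1/\gamma},\qquad
\kappa_\gamma=\frac{2\gamma\,r_\gamma}{\pi(\gamma+1)} .
\]
Then, for all $a,b,C_0$ as above,
\[
\mathcal R_N(\mathcal T)\sim\sup_{G\in\mathcal T}R_N(\widehat t_\gamma,G)\sim\frac{\kappa_\gamma^2b^2}{2\alpha N}\Big(\frac{\ln N}2\Big)^{2+2/\gamma}.
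\]
This equals $b^2\ln^4N/(8\pi^4\alpha N)$ for $\gamma=1$ and $b^2\ln^3N/(18\pi^2\alpha N)$ for $\gamma=2$.
\end{theorem}

\begin{remark}
The lower bound is local. For compact $\Theta$ it holds in every total variation neighborhood, within $\mathcal P(\Theta)$, of every prior on $\Theta$ whose support contains $a$. Its proof uses only the loss at $y\le(\ln N)^{-1/2}$, a region of vanishing probability.
\end{remark}

\begin{remark}
For the exponential, Rayleigh, Weibull and beta families, Benhaddou and Connell~(2021) state the rate $N^{-r^*/(r^*+1)}$ at a fixed $y$, where $r^*$ is a smoothness index. No such index appears here, because $f$ is analytic for every prior. Their bases for these families vanish at the origin, although $t$ does not. For the integrated criterion \eqref{regret} the origin has to be fitted accurately, and \eqref{ghat} does this with finite variance.
\end{remark}

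\begin{remark}
The use of several scales affects the constant. If all $\lambda_j$ are equal, the least $T(\Lambda)$ for which $|\Pi_\Lambda|\le N^{-1/2}$ on $[l,r]$ is asymptotic to $(L/2)\sqrt{lr}/\operatorname{artanh}\sqrt{l/r}$. As $l\to0$ this tends to $rL/2$, against $rL/\pi$ from \eqref{ell}. The variance is then larger by the factor $\pi^2/4$.
\end{remark}

\begin{remark}
For bounded priors the regret exceeds that of the Poisson and normal models by a factor of order $(\ln\ln N)^2$. For $\gamma=1$ the order $\ln^4N/N$ compares with the order $\ln^3N/N$ that Polyanskiy and Wu~(2021) found for Poisson means with subexponential priors.
\end{remark}

\begin{remark}
The results are asymptotic. The thresholds $N_k$ are not explicit, the selection step searches $e^{O(L^2)}$ candidates for fixed $k$, and $\widehat t_\gamma$ uses the tail index $\gamma$. Uniform and Pareto families with an unknown endpoint are not of the form \eqref{model} and are not covered.
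\end{remark}

\section{Appendix}

{\bf Proof of Lemma \ref{lem:bias}.} By scaling take $B=1$, and assume $\lambda\notin\Lambda$, since otherwise the left side is zero. Let $\mathcal C$ be the circle with diameter $[1/M,M]$, and use Hermite's remainder
\[
r(x)=\frac{\Pi_\Lambda(\lambda)}{2\pi i}\oint_{\mathcal C}\frac{e^{-zx}\,dz}{(z-\lambda)\Pi_\Lambda(z)} .
\]
By the residue theorem, $r-e_\lambda\in V_\Lambda$. On $\mathcal C$ we have $1+|z|^2=(M+1/M)\,{\rm Re}\,z$, so
\[
1-\Big|\frac{z-\lambda_j}{z+\lambda_j}\Big|^2=\frac{4\lambda_j\,{\rm Re}\,z}{|z+\lambda_j|^2}\le\frac CM .
\]
Hence $|\Pi_\Lambda|\ge1/C$ on $\mathcal C$. Also $1+|z|\le C|z-\lambda|$ there. Therefore $|r(x)|+|r'(x)|\le CM|\Pi_\Lambda(\lambda)|e^{-x/M}$. Finally, $e_\lambda-P_\Lambda e_\lambda=r-P_\Lambda r$, and $\|DP_\Lambda\|_{HS}\le CM$ by Lemma~\ref{lem:var}, whose proof does not use the present lemma. $\Box$

\medskip\noindent
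{\bf Proof of Lemma \ref{lem:fek}.} Let $\Lambda_s$ minimize
\[
\sum_{i\ne j}\ell(\lambda_i,\lambda_j)-2s\sum_j\psi(\lambda_j)
\]
over all finite subsets of $E$, including the empty set. On $E\times E$ the kernel $\ell$ is lower semicontinuous and bounded below by a positive constant. So a minimizer exists and has $O(s)$ points as $s\to\infty$. Adding or deleting a point cannot lower the functional, and these two facts are \eqref{fek}.

Let $\nu=\nu_{E,\psi}$. For a Poisson process with intensity $s\nu$ the functional has mean $s^2\mathcal I(\nu)$, so its minimum is no larger. If $\nu_s$ is $1/s$ times the counting measure of $\Lambda_s$, it follows that for every $R>0$
\[
\iint\min(\ell,R)\,d\nu_s\,d\nu_s-2\int\psi\,d\nu_s\le\mathcal I(\nu)+O(R/s).
\]
Let $s\to\infty$ and then $R\to\infty$. Every weak limit point of $\nu_s$ minimizes $\mathcal I$, so $\nu_s\to\nu$ weakly by (P1). $\Box$

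\medskip\noindent
{\bf Proof of Lemma \ref{lem:var}.} By scaling take $T=1$. Then $\lambda_*=\max_j\lambda_j\le C/M$.

{\bf Turning differentiation into integration.} The exponentials span a dense subspace of $\HH$, and $\langle e_\lambda,e_{\lambda'}\rangle=\Gamma(\alpha)(\lambda+\lambda')^{-\alpha}$. Hence $\mathsf He_\lambda=\lambda^{-\alpha}e_{1/\lambda}$ extends to a unitary operator, which is a Hankel transform. With $J\phi(y)=\int_y^\infty\phi(z)dz$ we have $\mathsf HDe_\lambda=J\mathsf He_\lambda$. Differentiating these identities in $\lambda$ shows that $\mathsf H$ maps $V_\Lambda$ onto $W=V_{(1/\lambda_1,\dots,1/\lambda_M)}$ and that
\[
DP_\Lambda=\mathsf H^{-1}JQ\mathsf H,
\]
where $Q$ is the projection onto $W$ in $\HH$. Let $\chi_R$ be multiplication by the indicator of $(0,R]$. Then
\[
\|J\chi_R\|_{HS}^2=\int_0^R\!\!\int_0^zy^{\alpha-1}z^{1-\alpha}\,dy\,dz=\frac{R^2}{2\alpha}.
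\]
It suffices to prove that $\|JQ-J\chi_1\|_{HS}\to0$. Indeed, the kernels $\partial_xK_\Lambda$ then converge in $L^2(m\times m)$ to a kernel of squared norm $1/(2\alpha)$, and dominated convergence takes care of $\omega_M$.

{\bf The space $W$ without the weight.} Put $S(z)=\prod_j(1-\lambda_jz)/(1+\lambda_jz)$. The Laplace transform identifies $L^2(dx)$ with the Hardy space $H^2$ of the right half-plane. It identifies $W$ with the proper rational functions having denominator $\prod(1+\lambda_jz)$, that is, with $H^2\ominus SH^2$. If $\widetilde\phi$ is the transform of $\phi\in W$, then $\widetilde\phi/S$ belongs to the Hardy space of the left half-plane and has the same norm. On the line ${\rm Re}\,z=-s$, with $0<s\le\sqrt M$,
\[
|S(z)|\le\prod_j\frac{1+\lambda_js}{1-\lambda_js}\le\exp\Big\{\frac{s}{1-\lambda_*^2s^2}\Big\}\le2e^s .
\]
Plancherel's identity on this line gives
\begin{equation}\label{dec}
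\|e^{sy}\phi\|_2\le2e^s\|\phi\|_2,\qquad\phi\in W,\quad0<s\le\sqrt M .
\end{equation}
The projection onto $W$ in $L^2(dx)$ is $Q_0=I-\mathcal S\mathcal S^*$, where $\mathcal S$ is multiplication by $S$ in $H^2$. Since $S(i\xi)\to e^{-i\xi}$ boundedly, $\mathcal S$ and $\mathcal S^*$ converge strongly to the shift by one and its adjoint. Thus $Q_0\to\chi_1$ strongly in $L^2(dx)$.

{\bf Restoring the weight.} Let $\phi\in C_c^\infty(0,1)$ and $r_M=\phi'-Q_0\phi'$. Then $\|r_M\|_2\to0$, while $\|e^{2y}r_M\|_2\le C$ by \eqref{dec}. The Cauchy--Schwarz inequality gives $\|e^yr_M\|_2\to0$, and then $|Jr_M(y)|\le o(1)e^{-y}$. As $\phi+Jr_M=-JQ_0\phi'\in W$, we obtain $Q\phi\to\phi$ in $\HH$. Hence $Q\chi_1\to\chi_1$ strongly.

Next fix $\eta>0$ and $R=1+2\eta$, and let $\phi\in W$ with $\|\phi\|=1$. The translate $\phi_\eta=\phi(\cdot+\eta)$ lies in $W$. By \eqref{dec} with $s=2$, $\|(1-\chi_2)\phi_\eta\|_2\le\frac12\|\phi_\eta\|_2$. So $\|\phi_\eta\|_2\le2\|\chi_2\phi_\eta\|_2\le C_\eta$. Now \eqref{dec} with $s=\sqrt M$ yields $\|e^y(1-\chi_R)\phi\|_2\le C_\eta e^{-\eta\sqrt M}$. The same bound follows for $\|(1-\chi_R)\phi\|$ and $\|J(1-\chi_R)\phi\|$. Summing over an orthonormal basis of $W$,
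\[
\|(1-\chi_R)Q\|_{HS}+\|J(1-\chi_R)Q\|_{HS}\to0\qquad\text{for every }R>1 .
\]
Taking adjoints in the first term, we conclude that $Q\to\chi_1$ strongly. Since $J\chi_2$ is Hilbert--Schmidt and $Q$ is a projection, $\|J\chi_2Q-J\chi_1\|_{HS}\to0$. The second term with $R=2$ completes the proof. $\Box$

\medskip\noindent
{\bf Proof of Lemma \ref{lem:bulk}.} By Assumption A.2,
\[
\EE(\theta^2X^2\mid\theta)=\frac{\int z^2h(z/\theta)e^{-z}dz}{\int h(z/\theta)e^{-z}dz}\le1+\frac{\int_1^\infty z^2h(z/\theta)e^{-z}dz}{\int_1^2h(z/\theta)e^{-z}dz}\le C .
\]
So $y>N$ contributes at most $\EE[\theta^2\II(X>N)]\le CN^{-2}$. The points $y\le N$ with $p(y)<N^{-3}$ contribute at most $4B^2N^{-2}$. Fix any other $y>1/B$. Since $h(y)\le CN^d$ and $f(0)\le L^C$,
\begin{equation}\label{small}
Lf(0)N^{-A}\le N^{-2}f(y).
\end{equation}
From $1\le\vartheta y\le AL$ we get $\max(1/u,\vartheta u)\le\rho/4$. Using $v^2\ge u^2+2u(v-u)$, we find for all real $v$
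\begin{equation}\label{tan}
e^{-\theta v^2}\le e^{-\min(\theta,\vartheta)y}\,e^{\rho|v-u|/2}.
\end{equation}
Values $\theta>\vartheta$ occur only when $e^{-\vartheta y}=N^{-A}$, and they satisfy $\theta e^{-\theta y}\le\vartheta N^{-A}$. With \eqref{small}, this gives $t(y)\le2\vartheta$ and $f(v^2)\le2f(y)e^{\rho|v-u|/2}$.

{\bf The kernel.} Let $\xi=\rho(s+i\tau)$ with $|\tau|\le1$. Then $1/\cosh(\xi/\rho)$ has real part at least $1/(2\cosh s)$ and modulus at most $2/\cosh s$. Hence $|F|\le1$ and $|1-F|\le\min(2,16AL/\cosh s)$, and $|F|\le N^{-A}$ when $|s|\le2$. Put $\Omega=\rho\ln L$. Plancherel's identity on the lines $\tau=\pm1$ gives
\begin{equation}\label{ker}
\int\cK^{(j)}(v)^2e^{2\rho|v|}dv\le C\Omega^{2j+1},\qquad j=0,1 .
\end{equation}

{\bf Variance.} By Assumption A.2, $|v|^{4d-1}/h(v^2)\le Cu^{4d-1}e^{|v-u|/u}/h(y)$. Therefore
\[
\Var\widehat\Phi_j\le\frac CN\int\cK^{(j)}(u-v)^2\frac{|v|^{4d-1}f(v^2)}{h(v^2)}\,dv\le\frac{C\Phi(u)^2\Omega^{2j+1}}{Nu\,p(y)} .
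\]

{\bf Bias.} Write $\Phi=\int\phi_\theta\,d\mu$, where $\phi_\theta(v)=v^{2d}e^{-\theta v^2}$. We claim that
\[
\big|(\cK^{(j)}*\phi_\theta)(u)-\phi_\theta^{(j)}(u)\big|\le Lu^{2d}\Omega^jN^{-A}.
\]
For $\theta>\vartheta$, each of the two terms is at most $Cu^{2d}\Omega^jN^{-A}\sqrt{\ln L}$. For the second this is direct. For the first it follows from \eqref{tan}, \eqref{ker}, the bound $v^{2d}\le Cu^{2d}e^{\rho|v-u|/4}$ and the Cauchy--Schwarz inequality. For $\theta\le\vartheta$, write $e^{-\theta v^2}=\EE e^{i\Xi v}$ with $\Xi\sim N(0,2\theta)$. Up to sign, the difference is
\[
\EE\,\partial_\xi^{2d}\big[(i\xi)^jF(\xi)e^{i\xi u}\big]_{\xi=\Xi}.
\]
Cauchy's estimate on discs of radius $1/u$ bounds the derivative by $Cu^{2d}(|\Xi|+\rho)^j\{N^{-A}+\II(|\Xi|>\rho)\}$. Since $\Pr(|\Xi|>\rho)\le2N^{-4A}$, the claim follows. By \eqref{small}, the bias of $\widehat\Phi_j$ is at most $\Phi(u)\Omega^jN^{-2}$.

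{\bf The ratio.} Distinguishing whether or not $|\widehat\Phi_0-\Phi(u)|\le\Phi(u)/2$, we get
\[
|\widehat t(y)-t(y)|\,\Phi(u)\le Cu^{-1}|\widehat\Phi_1-\Phi'(u)|+C\vartheta|\widehat\Phi_0-\Phi(u)| .
\]
Now $\vartheta\le\Omega/u$, $\Omega\le C\sqrt{BL}\ln L$ and $dy=2u\,du$. So the remaining regret is at most
\[
\frac CN(BL)^{3/2}(\ln L)^3\int_{B^{-1/2}}^\infty\frac{du}{u^2}+L^CN^{-4},
\]
which has the stated order. $\Box$

\medskip\noindent
{\bf Proof of Lemma \ref{lem:up}.} By Lemma~\ref{lem:bulk}, only $y\le1/B$ matters. There the loss is at most $B^2$, so events of probability $O(1/N)$ may be discarded. Let $\zeta=\Pr(X\le1/B)\asymp B^{-\alpha}f(0)$. If $\zeta\le1/N$ there is nothing to prove, so assume $\zeta>1/N$. Put $\tau=(f(0)/N)^{1/2}$, and recall that $f(0)\le L^C$.

{\bf The first subsample.} Outside an event of probability $O(1/N)$ we have $\int_Z^\infty p\le L^2/N$ and, by Chernoff's bounds, $L^{-C}\le\widehat\zeta/f(0)\le L^C$. Put $Y=BZ\ge L$. Then
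\[
\frac12\le f(0)\int_0^Zh,\qquad e^{-1}f(Z)\int_Z^{Z+1/B}h\le\frac{L^2}N .
\]
Hence $f(0)\ge Y^{-C}$ and $f(Z)\le Y^Cf(0)/N\le f(0)e^{\eps Y/4}/N$.

Every candidate has $\sigma Z\le L/2-\eps Y$. So the convex function $e^{(2\sigma+\eps B)z}f(z)$ is at most $f(0)$ at both ends of $[0,Z]$, and
\begin{equation}\label{env}
e^{2\sigma z}f(z)\le f(0)e^{-\eps Bz},\qquad0\le z\le Z .
\end{equation}
Let $\sigma'=\sigma+\eps B/2$ and $g_+=\int_{\theta\ge\sigma'}e_{\theta-\sigma}\,\mu(d\theta)$. The difference $g(x)-g_+(x)$ involves only $\theta<\sigma'$ when $x\le Z$, and only $\theta\ge\sigma'$ when $x>Z$. In both cases $(\sigma'-\theta)x\le(\sigma'-\theta)Z$. Thus
\begin{equation}\label{cut}
|g(x)-g_+(x)|\le e^{\sigma'Z}f(Z)e^{-\eps Bx/2}\le f(0)N^{-1/2-\eps/4}e^{-\eps Bx/2}.
\end{equation}
On $(0,Z)$, $|D(g-g_+)|$ is at most $B$ times this bound.

{\bf The second subsample.} Put
\[
\Delta(\sigma,\Lambda)=\int_0^\infty\beta_\Lambda g_+\,dx=\int_{\theta\ge\sigma'}\frac{\Pi^2_\Lambda(\theta-\sigma)}{(\theta-\sigma+1)^{\alpha+2}}\,\mu(d\theta).
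\]
The function $\beta_\Lambda$ is the convolution of $x^\alpha e^{-x}/\Gamma(\alpha+1)$ with a function whose $\|\cdot\|_2$-norm is $2^{-1/2}$. So $|\beta_\Lambda(x)|\le C\min(1,x^\alpha)$. Given $I_1$, the summands in \eqref{test} have mean $\int\beta_\Lambda g\,dx$, which is within $L^C\tau$ of $\Delta$ by \eqref{cut}. Their variance is at most $Cf(0)$ by \eqref{env}. Their modulus is at most
\[
C\max(1,e^{\sigma'Z})\le C\max(1,N^{1/2}e^{-\eps Y/2})\le C(Nf(0))^{1/2}.
\]
There are at most $e^{CL^2}$ candidates. By Bernstein's inequality, outside an event of probability $O(1/N)$,
\begin{equation}\label{dev}
|\widehat\Delta-\Delta|\le L^C\tau\quad\text{for all candidates}.
\end{equation}

For $\lambda\in[\eps B/2,2B]$ we have $|\lambda-B|/(\lambda+B)\le e^{-\eps}$, and this remains true when $B$ is rounded down to the grid. So a candidate made of $\lfloor L/\eps\rfloor$ copies of the rounded $B$ is accepted. Hence the selected candidate satisfies \eqref{test}. Since $\Pi_\Lambda^2$ and $\mu$ are nonnegative, \eqref{dev} and the added copies of $B$ give
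\[
\int_{\theta\ge\sigma'}|\Pi_{\widehat\Lambda}(\theta-\sigma)|\,\mu(d\theta)\le L^CN^{-\eps^2}\Delta(\sigma,\Lambda)\le N^{-\eps^2/2}\tau .
\]
Write $r=P_{\widehat\Lambda}g-g$ and split $g=g_++(g-g_+)$. Lemma~\ref{lem:bias}, inequality \eqref{cut} and the bound $\|DP_{\widehat\Lambda}\|_{HS}\le L^C$ yield
\begin{equation}\label{bs}
\int_0^{1/B}\big(r^2+(Dr)^2\big)dm\le L^CN^{-\eps^2}f(0)/N .
\end{equation}

{\bf The third subsample.} Condition on $I_1$ and $I_2$. Before clipping, $(\widehat t-t)\widehat g=D(\widehat g-g)-(t-\sigma)(\widehat g-g)$. Distinguishing whether or not $|\widehat g-g|\le L^{-1/4}g$, we obtain for the clipped estimator
\begin{equation}\label{rat}
|\widehat t-t|\,g\le(1+2L^{-1/4})|D(\widehat g-g)|+CBL^{1/4}|\widehat g-g| .
\end{equation}
On $(0,1/B]$ we have $pg^{-2}dx\le f(0)^{-1}w(x)e^{3Bx}dm$. By \eqref{env},
\[
(N-2n)\int_0^{1/B}\Var(D\widehat g)\,\frac{p}{g^2}\,dx\le\iint(\partial_xK_{\widehat\Lambda})^2\,\II(x\le1/B)\frac{w(x)e^{3Bx-\eps Bz}}{w(z)}\,dm\,dm .
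\]
The weight is uniformly bounded, and $2\eps BL\le T(\widehat\Lambda)\le CBL$. By Lemma~\ref{lem:var}, the right side is $(1+o(1))T(\widehat\Lambda)^2/(2\alpha)$. This is uniform in $\widehat\Lambda$, because that lemma holds along every sequence of lists. The same computation without $D$ gives at most $CM\le CL$. With \eqref{bs} and \eqref{rat}, $N$ times the conditional regret on $(0,1/B]$ is at most
\begin{equation}\label{cond}
T(\widehat\Lambda)^2/(2\alpha)+o(B^2L^2).
\end{equation}

{\bf Comparison with $\Lambda_0$.} We claim that $L/Z\ge a-2\eps B$ with probability $1-o(1)$. This is trivial if $a\le2\eps B$. Otherwise it follows from a union bound, since at $z=L/(a-2\eps B)$
\[
\Pr(X>z)\le Cf(0)e^{-(a-\eps B)z}\le L^CN^{-1-\eps}.
\]
On this event, rounding $\sigma_0$ and $\Lambda_0$ down to the grid produces a candidate. Rounding changes the integrand in \eqref{orc} by $O(L/N)$, so by \eqref{dev} this candidate is accepted. Hence $T(\widehat\Lambda)\le2T(\Lambda_0)+2B\lceil\eps L\rceil$ with probability $1-o(1)$. Since always $T(\widehat\Lambda)\le CBL$, taking expectations in \eqref{cond} proves \eqref{orc2}. $\Box$

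\medskip\noindent
{\bf Proof of Lemma \ref{lem:low}.} Let $T=T(\Lambda)\asymp BL$, and let $f_0$ correspond to $G_0$.

{\bf A parametric submodel.} Write $\varphi_l=\sum_j\tau_{lj}e_{\lambda_j}$. The function $\varphi_l(x+1/B)e^{-x/M}$ has $\|\cdot\|_2$-norm at most $L^C$. Its exponents are $\lambda_j'=\lambda_j+1/M$, and its coefficients are $\tau_{lj}e^{-\lambda_j/B}$. By the classical M\"untz distance formula (Borwein and Erd\'elyi~(1995), Section 4.2), the distance in $L^2(dx)$ from $e_{\lambda_j'}$ to the span of the other exponentials is
\[
(2\lambda_j')^{-1/2}\prod_{i\ne j}\frac{|\lambda_j'-\lambda_i'|}{\lambda_j'+\lambda_i'}\ge L^{-C}|\Pi_{\Lambda\setminus\{\lambda_j\}}(\lambda_j)| .
\]
Hence $|\tau_{lj}|\le L^C/|\Pi_{\Lambda\setminus\{\lambda_j\}}(\lambda_j)|$. For $\xi$ in the cube $[-LN^{-1/2},LN^{-1/2}]^M$, the masses
\[
\eta_j'=\eta_j+\sum_l\xi_l\tau_{lj}/c(\sigma+\lambda_j)
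\]
therefore lie in $[0,2\eta_j]$ and define a prior in $\mathcal G$. Let $f_\xi$ and $t_\xi$ correspond to this prior. Uniformly in $\xi$, $(1-o(1))f_0\le f_\xi\le f_0+o(1)$. Moreover
\[
\partial f_\xi/\partial\xi_l=e_\sigma\varphi_l-\bar\varphi_lf_0,\qquad\text{where }\ \bar\varphi_l=\int he_\sigma\varphi_l\,dx=\langle we_\sigma,\varphi_l\rangle .
\]
Bessel's inequality gives $\sum_l\bar\varphi_l^2\le C$. The number $\bar\varphi_l$ is the mean of $e_\sigma\varphi_l/f_0$ under the density $hf_0$. So the Fisher information of one observation satisfies
\begin{equation}\label{info}
v^T{\bf I}(\xi)v\le\frac{1+o(1)}{f_0(0)}\int\Big(\sum_lv_l\varphi_l\Big)^2\omega\,dm,\qquad\omega(z)=\frac{f_0(0)e^{-2\sigma z}w(z)}{f_0(z)} .
\end{equation}
Here $\omega(0+)=1$. Also $\omega$ is bounded, because $f_0(z)\ge e^{-a'z}/C$ for any fixed $a'\in(a,2\sigma)$.

{\bf The van Trees inequality.} Let the $\xi_l$ be independent, with densities proportional to $\cos^2(\pi\sqrt N\xi_l/(2L))$. Fix $x$ and a vector $v$, and let $S_v$ be the derivative, in the direction $v$, of the logarithm of the joint density of $\xi$ and the sample. Integration by parts gives $\EE[(\widehat t(x)-t_\xi(x))S_v]=\EE\,v^T\nabla_\xi t_\xi(x)$ for any estimator with finite risk. Expanding $\EE(\widehat t(x)-t_\xi(x)-S_v)^2\ge0$, we get
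\begin{equation}\label{vt}
\EE(\widehat t(x)-t_\xi(x))^2\ge2\,\EE\,v^T\nabla_\xi t_\xi(x)-N\,\EE\,v^T{\bf I}(\xi)v-\pi^2NL^{-2}|v|^2 .
\end{equation}
Take $v_l=D\varphi_l(x)/N$ and integrate with respect to $m$ over $x\le x_0=1/(B\sqrt L)$. Note that $Tx_0\to\infty$. On this range $f_\xi=(1+o(1))f_0(0)$, and
\[
f_\xi\,\partial t_\xi/\partial\xi_l=(D-t_\xi)(e_\sigma\varphi_l-\bar\varphi_lf_0)=e_\sigma D\varphi_l+O\big(B|\varphi_l|+B|\bar\varphi_l|\big).
\]
The squared remainders, summed over $l$ and integrated, give $O(B^2M)=o(T^2)$. Put $V=T^2/(2\alpha Nf_0(0))$. By Lemma~\ref{lem:var} and \eqref{info}, the three terms on the right of \eqref{vt} integrate to $(2+o(1))V$, at most $(1+o(1))V$, and $o(V)$, respectively. Finally, $hf_\xi\,dx\ge(1-o(1))f_0(0)\,dm$ on $(0,x_0]$. So the average regret is at least $(1-o(1))T^2/(2\alpha N)$. $\Box$

\medskip\noindent
{\bf Proof of Theorem \ref{th:main}.} Let $\Theta$ be compact and fix a small $\delta>0$. Apply Lemma~\ref{lem:fek} with $E=\Theta-a/2$ and $\psi=1$. Note that $|\lambda-\lambda'|/(\lambda+\lambda')$ decreases when both points move to the right by the same amount.

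For the upper bound take $\sigma_0=a/2-\delta$ and $\Lambda_0=\Lambda_{L/4}+\delta$. Then $\Pi^2_{\Lambda_0}(\theta-\sigma_0)\le N^{-1/2}$ on $\Theta$. Since $f(0)\le c(\max\Theta)$, condition \eqref{orc} holds. The other conditions of Lemma~\ref{lem:up} hold once $k$ is large. We have $2T(\Lambda_0)=(\kappa+O(\delta)+o(1))L/2$ and $\eps B=1/k\to0$. Hence
\[
\limsup_{N\to\infty}NL^{-2}\sup_{G\in\mathcal P(\Theta)}R_N(\widehat t_\infty,G)\le(\kappa+O(\delta))^2/(8\alpha).
\]

For the lower bound we may assume $\kappa>0$. Take any $G_0\in\mathcal P(\Theta)$ with $a$ in its support, and let $\sigma=a/2+\delta$ and $\Lambda=\Lambda_s-\delta$, where $s=(1/2-2\delta)L$. The points $\sigma+\lambda_j$ lie in $\Theta$, and $\eta_j\le N^{-2\delta}e^{\sqrt L}$ by \eqref{fek}. Lemma~\ref{lem:low} gives
\[
\liminf_{N\to\infty}NL^{-2}\mathcal R_N(\mathcal P(\Theta))\ge(\kappa-O(\delta))^2/(8\alpha).
\]
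Now let $\delta\to0$. The value of $\kappa$ for $[a,b]$ is \eqref{ell}.

For $\Theta=(0,b]$, the lower bound follows from that for $[a,b]$ as $a\to0$. For the upper bound, use Lemma~\ref{lem:up} with $a=0$, $\sigma_0=-\delta$, and the set $\Lambda_0=\Lambda_{L/4}$ for $E=[\delta,b+\delta]$ and $\psi=1$. By \eqref{ell}, both constants tend to $(2b/\pi)^2/(8\alpha)$. $\Box$

\medskip\noindent
{\bf Proof of Theorem \ref{th:tail}.} Put $b_N=b(L/2)^{1/\gamma}$ and $r=r_\gamma$. Then $(\theta/b)^\gamma=(L/2)(\theta/b_N)^\gamma$ and $r^\gamma=(2/\pi)\int_0^1v^\gamma(1-v^2)^{-1/2}dv<1$.

{\bf The equilibrium problem.} Let $\nu^{(s)}$ have density $2s/(\pi^2\lambda\sqrt{s^2-\lambda^2})$ on $(0,s)$. Then $T(\nu^{(s)})=2s/\pi$. Its potential equals $1$ on $(0,s]$ and $(2/\pi)\arcsin(s/\lambda)$ for $\lambda>s$, as one checks by differentiating in $\lambda$. Put $\nu_*=\gamma r^{-\gamma}\int_0^r\nu^{(s)}s^{\gamma-1}ds$. Then $T(\nu_*)=\kappa_\gamma$ and
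\[
1-\cU^{\nu_*}(\lambda)=\frac{2\gamma}{\pi r^\gamma}\int_0^{\min(\lambda,r)}\arccos(s/\lambda)\,s^{\gamma-1}ds\le\lambda^\gamma,
\]
with equality for $\lambda\le r$. Fix a small $\delta>0$.

{\bf Upper bound.} Since $k\to\infty$, we have $G((B,\infty))\le N^{-10}$ for all $G\in\mathcal T$. Let $G'$ be $G$ conditioned on $(0,B]$. The estimator is bounded by $2B$, so by the Cauchy--Schwarz inequality its risk under $G$ exceeds its risk under $G'$ by at most $o(1/N)$. The Bayes risk of $G$ is at least $1-N^{-10}$ times that of $G'$. So we may replace $G$ by $G'$, as in Polyanskiy and Wu~(2021, Lemma 6). For $G'$ we have $f(0)\ge c(a)/3$.

Take $E=[\delta,1+\delta]$ and $\psi(\lambda)=1-(\lambda-\delta)^\gamma$. On $E$ we have $\psi\le\cU^{\nu_*}+\delta'\cU^{\nu^{(2)}}$, where $\delta'\to0$ with $\delta$. By (P1) and (P2), $T(\nu_{E,\psi})\le\kappa_\gamma+4\delta'/\pi$. Let $\sigma_0=-\delta b_N$ and $\Lambda_0=b_N\Lambda_{L/4}$. Then
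\[
\Pi_{\Lambda_0}^2(\theta-\sigma_0)\le N^{-1/2}e^{(\theta/b)^\gamma}.
\]
This follows from \eqref{fek} for $\theta\le b_N$, and it is trivial for larger $\theta$. The left side of \eqref{orc} is thus at most $2C_0c(B)N^{-1/2}$, so \eqref{orc} holds. Lemma~\ref{lem:up} applies, with $0$ as the lower endpoint, and
\[
2T(\Lambda_0)\le(\kappa_\gamma+4\delta'/\pi+o(1))\,b_NL/2 .
\]

{\bf Lower bound.} Take $E=[\delta,1]$, $\psi(\lambda)=1-\delta-\lambda^\gamma$ and $\nu=\nu_{E,\psi}$. By (P1), the potential of $\nu+\nu^{(\delta)}+\delta\nu^{(1)}$ is at least $1-\lambda^\gamma=\cU^{\nu_*}(\lambda)$ on $(0,r]$, outside a set of zero capacity. The restrictions of $\nu_*$ to compact subsets of $(0,r]$ have bounded potentials, hence finite energy. Applying (P2) to them gives $T(\nu)\ge\kappa_\gamma-4\delta/\pi$.

In Lemma~\ref{lem:low}, let $G_0$ be the point mass at $a$, and take $\sigma=a$, $B=b_N$ and $\Lambda=b_N\Lambda_{L/2}$. By \eqref{fek},
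\[
\eta_j\le N^{-\delta/2}e^{\sqrt L}e^{-(\lambda_j/b)^\gamma},
\]
so the lemma applies with $\delta/3$ in place of $\delta$. Since $((a+\lambda_j)/b)^\gamma=(\lambda_j/b)^\gamma+o(L)$ uniformly in $j$, all its priors belong to $\mathcal T$. Moreover
\[
T(\Lambda)\ge(\kappa_\gamma-4\delta/\pi-o(1))\,b_NL/2 .
\]
Letting $\delta\to0$ in both bounds completes the proof. $\Box$

\end{document}
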